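\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{The Rate--Subpacketization Tradeoff of Linearly Separable Computing with Few Subpackets and Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $L$ users, each requesting a linear combination of $K$ subfunctions from servers that compute at most $M$ subfunctions and reach at most $\Delta$ users each. Over the reals, linear schemes that treat each subfunction output as indivisible have worst-case communication cost at least $LK/(\Delta+M-1)$. We ask what happens when each output may be cut into $B$ subpackets. For all parameters, we prove that linear schemes over the reals have worst-case cost at least $LK/(\Delta+M+B\sqrt{\Delta M})$. For $B\le(\Delta M)^{1/4}$ and sufficiently large $K$ and $L$, we give explicit schemes, valid for every demand, that come within a factor of $10$ of this bound. If $B$ is much larger than $\sqrt{\Delta/M}$ and $\sqrt{M/\Delta}$ and much smaller than $(\Delta M)^{1/4}$, the bounds agree in the leading constant: in the limit of large $K$ and $L$, the optimal linear cost is $(1+o(1))LK/(B\sqrt{\Delta M})$. In this regime, doubling the number of subpackets halves the cost. The construction needs a number of users at least exponential in $B$.
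\end{abstract}

\section{Introduction}
When a computation is spread over many servers, returning the results can cost more than producing them. Multi-user linearly separable computing \cite{KhE2,KhE,NPME2} is a basic model of this bottleneck. Each of $L$ users wants its own linear combination of $K$ subfunction outputs, and the coefficients form an $L\times K$ demand matrix $\bD$. A server evaluates at most $M$ subfunctions and is heard by at most $\Delta$ users. The aim is to minimize the total amount of data that the servers send.

Namboodiri, Peter, Malak, and Elia \cite{NPME2} showed that this cost is at least $LK/(\Delta+M-1)$ over the reals, and they attained the bound under divisibility conditions. Their model forbids subpacketization, so every output is multiplied as a whole by a scalar. In applications, however, the outputs are long vectors such as gradients, and they can be cut into $B$ pieces that are coded jointly.

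The degrees-of-freedom argument of \cite{NPME2} shows why this could matter. Cutting gives the encoders and decoders more coefficients, while the demand still has only $LK$ parameters. On the other hand, it also multiplies the number of equations to be satisfied by $B^2$, so any gain requires a highly structured code. We determine this gain for small $B$ in large systems.

\subsection{Related Works}
The closest work is \cite{NPME2}, which treats the case $B=1$. It builds on the single-user study \cite{NPME} and on the sparse factorization formulation of Khalesi and Elia \cite{KhE2,KhE}. Splitting outputs is a familiar tool when there is one receiver and the number of servers or their data are prescribed \cite{YAb,WSJC2,ZWCSC}. For one receiver with generic linear observations and no limit on the block length, see \cite{Sun}.

Coded caching \cite{MaN} uses subpackets and side information to make one message useful to many users, and \cite{LMA} combines this idea with the aggregation of linear functions. The number of subpackets needed for caching has been studied at length, for example in \cite{YCTC,STD}, and in \cite{CLTW} with linearly coded placement. Our scheme borrows the principle of cancelling interference with coded side information. Here the users have no caches, so that side information must be paid for. We know of no earlier matching bounds on the rate of the model in \cite{NPME2} as a function of $B$.

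Our main converse uses a rescaling in the style of Barthe \cite{Bar} and Forster \cite{For}, a technique applied to locally correctable codes in \cite{DSW}. It also uses the classical theory of angles between two subspaces \cite{Hal}.

\subsection{Our Contributions}
Let $R_B^*$ be the optimal worst-case rate of linear schemes with $B$ subpackets, and put
\begin{equation}
\Gamma_B\triangleq\Delta+M+B\sqrt{\Delta M}.
\end{equation}
\begin{itemize}
\item We construct a scheme in which each of the main messages is used to decode all $B$ subpackets (Theorem~\ref{thm:ach}). It is exact for every demand over any field with at least $\min(\Delta,M)$ elements. Its task assignment and connectivity do not depend on the demand.
\item Over $\mathbb{R}$ and $\mathbb{C}$, we prove $R_B^*\ge LK/\Gamma_B$ for all $K,L,M,\Delta$, and $B$ (Theorem~\ref{thm:real}). Over large finite fields, a counting argument gives the same bound up to a factor of $4$ (Theorem~\ref{thm:finite}).
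\item Over $\mathbb{R}$ and $\mathbb{C}$, in the limit $K,L\to\infty$, these bounds are within a factor of $10$ for every $B\le(\Delta M)^{1/4}$. They give
\[
R_B^*=(1+o(1))\frac{LK}{B\sqrt{\Delta M}}
\]
when $\max(\sqrt{\Delta/M},\sqrt{M/\Delta})\ll B\ll(\Delta M)^{1/4}$. Far below the lower threshold, subpacketization gives no asymptotic gain (Theorem~\ref{thm:opt}).
\end{itemize}
In particular, subpacketization lowers the rate below the limit of \cite{NPME2} by an unbounded factor. The achievability results have two restrictions. The scheme needs a number of users at least exponential in $B$, and we do not determine the optimal rate for $B\gg(\Delta M)^{1/4}$.

{\bf Notations.} We write $[n]=\{1,\dots,n\}$. The symbols $\bI_B$, $\otimes$, and $\mathbf{X}^*$ denote the $B\times B$ identity, the Kronecker product, and the conjugate transpose. The orthogonal projector onto a subspace $\cU$ is $\Pi_{\cU}$.

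\section{System Model}
A master node holds files $W_1,\dots,W_K$. Each subfunction output $f_k=f_k(W_k)$ is a vector over a field $\F$, and it is cut into $B$ subpackets $f_k^{(1)},\dots,f_k^{(B)}$ of equal length. The three phases below are those of \cite{NPME2}, whose model is the case $B=1$.

\textit{Demand phase:} User $\ell\in[L]$ requests $F_\ell=\sum_kd_{\ell,k}f_k$. That is, it needs $F_\ell^{(j)}=\sum_kd_{\ell,k}f_k^{(j)}$ for every $j\in[B]$. All coding coefficients may depend on $\bD=[d_{\ell,k}]$.

\textit{Computing phase:} Each server is assigned at most $M$ subfunctions and evaluates them. The number of servers is not constrained.

\textit{Communication phase:} Each server sends \emph{symbols} to a set of at most $\Delta$ users. A symbol is a linear combination of the subpackets that the server has computed, and it has size $1/B$. Each user decodes linearly.

Suppose $n$ symbols are sent. Let symbol $i$ involve the subfunctions $\mathcal{M}_i$ and reach the users $\mathcal{S}_i$, where $|\mathcal{M}_i|\le M$ and $|\mathcal{S}_i|\le\Delta$. We call these sets the \emph{supports}. A scheme is then a factorization
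\begin{equation}
\bD\otimes\bI_B=\bC\bA,\qquad \bC\in\F^{LB\times n},\ \bA\in\F^{n\times KB},
\label{eq:fact}
\end{equation}
in which column $i$ of $\bC$ vanishes outside the length-$B$ blocks indexed by $\mathcal{S}_i$, and row $i$ of $\bA$ vanishes outside those indexed by $\mathcal{M}_i$. Its rate is $n/B$. The optimal rate $R_B^*=R_B^*(K,L,M,\Delta)$ is the maximum over $\bD$ of the least rate of a scheme for $\bD$.

We measure performance in large systems by the \emph{gain}
\begin{equation}
G_B(M,\Delta)\triangleq\lim_{K,L\to\infty}\frac{LK}{R_B^*(K,L,M,\Delta)}.
\end{equation}
Tiling the demand matrix shows that $R_B^*(K,L,M,\Delta)$ is at most $\lceil K/K_0\rceil\lceil L/L_0\rceil R_B^*(K_0,L_0,M,\Delta)$ for all $K_0,L_0$. Hence the limit exists and equals the supremum of the ratio over $K$ and $L$.

Transposing \eqref{eq:fact} exchanges $(L,\Delta)$ with $(K,M)$, so $G_B$ is symmetric in $M$ and $\Delta$. Serving each user separately costs $L\lceil K/M\rceil$. Together with symmetry, this gives
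\begin{equation}
G_B\ge\max(\Delta,M).
\label{eq:triv}
\end{equation}
In this notation, \cite{NPME2} proves $G_1=\Delta+M-1$ over $\mathbb{R}$.

\section{Achievability Results}
We first describe the idea. Give each user a \emph{type} $t$ from a grid in $\F^B$, and suppose it knows $\sum_jt_jf_k^{(j)}$ for every $k$. For each user $\ell'$, of type $t'$, transmit the single combination $\sum_jt'_jF_{\ell'}^{(j)}$. A user whose type differs from $t'$ only in coordinate $j$ can subtract what it knows and obtain $F_{\ell'}^{(j)}$. Thus, on the grid line through it in direction $j$, a user learns the $j$-th subpacket wanted by everyone \emph{else}. One sum over the line then reveals its own.

The line sums are cheap when the lines are long, and the other messages serve all $B$ directions at once. In the full scheme these same messages also deliver the side information. Two further parameters $a$ and $b$ adapt the scheme to the ratio $\Delta/M$.

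\begin{thm}
\label{thm:ach}
Let $a,b,w,m$ be positive integers with $m\le|\F|$ and
\begin{equation}
a^2w+aB(m-1)\le\Delta,\qquad b^2w\le M.
\label{eq:cond}
\end{equation}
If $a^2w\,m^{abB}$ divides $L$ and $b^2w$ divides $K$, then
\begin{equation}
R_B^*\le\frac{LK}{Babw}+\frac{bL}{m}\left\lceil\frac{K}{bM}\right\rceil+\frac{LK}{abwM}+L,
\label{eq:ach}
\end{equation}
with supports that do not depend on $\bD$. Consequently,
\begin{equation}
\frac1{G_B}\le\frac1{Babw}+\frac1{mM}+\frac1{abwM}.
\label{eq:achG}
\end{equation}
\end{thm}

\begin{proof}
Fix $\Theta\subseteq\F$ with $|\Theta|=m$. A type is an array $t=(t_{r,s,j})\in\Theta^{[a]\times[b]\times[B]}$. Divide the users into batches of size $a^2w\,m^{abB}$, which are served separately. Label the users of a batch by triples $(t,i,r)$, where $t$ is a type, $i\in[aw]$, and $r\in[a]$.

Divide the subfunctions into blocks of size $b^2w$. Label those of a block by pairs $(g,s)$ with $g\in[bw]$ and $s\in[b]$. Let $\mathcal{K}_s$ be the set of all $K/b$ subfunctions, across blocks, whose second label is $s$, and put
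\[
F_{\ell,s}^{(j)}=\sum_{k\in\mathcal{K}_s}d_{\ell,k}f_k^{(j)}.
\]
Since $F_\ell^{(j)}=\sum_sF_{\ell,s}^{(j)}$, it suffices to deliver these partial sums.

\emph{Main symbols.} Fix a batch and a block. For each type $t$, define
\begin{align}
Y^t_{g,r}&=\sum_{s\in[b]}\sum_{j\in[B]}t_{r,s,j}\,f^{(j)}_{(g,s)},\label{eq:Y}\\
X^t_{i,s}&=\sum_{g\in[bw]}\sum_{r\in[a]}d_{(t,i,r),(g,s)}\,Y^t_{g,r}.\label{eq:X}
\end{align}
A server that computes the block sends $X^t_{i,s}$ to
\begin{itemize}
\item all $a^2w$ users of type $t$, and
\item for each $r\in[a]$ and $j\in[B]$, the $m-1$ users $(t',i,r)$ such that $t'$ differs from $t$ exactly in coordinate $(r,s,j)$.
\end{itemize}
This is allowed by \eqref{eq:cond}. The number of main symbols is
\[
\frac{L}{a^2w}\cdot\frac{K}{b^2w}\cdot abw=\frac{LK}{abw}.
\]
There are $abw$ pairs $(i,s)$ and also $abw$ pairs $(g,r)$. So \eqref{eq:X} reads $X^t=\mathbf{H}^tY^t$ for a \emph{square} matrix $\mathbf{H}^t$. This matrix is a rearrangement of the entries of $\bD$ in the rows of type $t$ and the columns of the block. Assume for now that all these matrices are invertible.

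\emph{Line symbols.} A line in direction $(r,s,j)$ is a set $\Lambda$ of $m$ types that agree outside that coordinate. For each batch, each $(i,r,s,j)$, and each such line, we deliver
\begin{equation}
\sum_{t'\in\Lambda}F^{(j)}_{(t',i,r),s}
\label{eq:line}
\end{equation}
to the $m\le\Delta$ users $(t',i,r)$ with $t'\in\Lambda$. This sum involves only $\mathcal{K}_s$, so it can be sent as $\lceil K/(bM)\rceil$ symbols. There are $LbB/m$ such sums.

\emph{Decoding.} Consider user $(t,i,r)$. In each block it receives all of $X^t$, so it recovers $Y^t=(\mathbf{H}^t)^{-1}X^t$. Fix $s$ and $j$, and let $\Lambda$ be the line through $t$ in direction $(r,s,j)$. For $t'\in\Lambda\setminus\{t\}$, put $\delta=t'_{r,s,j}-t_{r,s,j}\ne0$. By \eqref{eq:Y},
\[
Y^{t'}_{g,r}=Y^t_{g,r}+\delta f^{(j)}_{(g,s)},\qquad
Y^{t'}_{g,r'}=Y^t_{g,r'}\quad(r'\ne r).
\]
Substituting into \eqref{eq:X} gives
\begin{multline}
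X^{t'}_{i,s}-\sum_{g,r'}d_{(t',i,r'),(g,s)}\,Y^t_{g,r'}\\
=\delta\sum_gd_{(t',i,r),(g,s)}\,f^{(j)}_{(g,s)}.
\end{multline}
The user knows the left side, because it receives $X^{t'}_{i,s}$. Dividing by $\delta$ and summing over the blocks, it obtains $F^{(j)}_{(t',i,r),s}$ for every $t'\in\Lambda\setminus\{t\}$. Subtracting these from \eqref{eq:line} leaves $F^{(j)}_{(t,i,r),s}$, as required.

\emph{Arbitrary demands.} For any square matrix $\mathbf{H}$, the polynomial $\det(\mathbf{H}+\mathrm{diag}(z))$ is multilinear in $z$, and the product of all the variables has coefficient $1$. It is therefore nonzero at some $0/1$ vector $z$. The matrices $\mathbf{H}^t$ use disjoint entries of $\bD$. Hence there is a $0/1$ matrix $\bD_0$, supported on the positions that form their diagonals, such that $\bD+\bD_0$ satisfies the invertibility assumption.

We run the scheme for $\bD+\bD_0$ and serve the demand $-\bD_0$ to each user separately. The diagonal positions are fixed in advance. If row $\ell$ contains $z_\ell$ of them, then $\sum_\ell z_\ell=LK/(abw)$, so the extra rate is
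\[
\sum_\ell\left\lceil\frac{z_\ell}{M}\right\rceil\le\frac{LK}{abwM}+L.
\]
Adding the rates of the main and line symbols gives \eqref{eq:ach}. Dividing by $LK$ and letting $K\to\infty$ gives \eqref{eq:achG}.
\end{proof}

\begin{example}
Let $\F=\mathbb{R}$, $M=100$, $\Delta=120$, and $B=4$. Take $a=b=1$, $w=100$, $m=6$, and $K=L=100\cdot6^4$. Each main symbol goes to the $100$ users of its own type and to $5$ further users in each of $4$ directions. By \eqref{eq:ach}, every demand is served at rate at most
\[
LK\left(\frac1{400}+\frac1{600}+\frac1{10^4}+\frac1K\right)<\frac{LK}{233}.
\]
Without subpacketization, the worst-case rate is at least $LK/219$ \cite{NPME2}.
\end{example}

\begin{cor}
\label{cor:ach}
Let $|\F|\ge\min(\Delta,M)$.
\begin{enumerate}
\item[(a)] If $B\le(\Delta M)^{1/4}$, then $G_B>B\sqrt{\Delta M}/8$.
\item[(b)] If $\min(\Delta,M)\to\infty$ and $B=o((\Delta M)^{1/4})$, then $G_B\ge(1-o(1))B\sqrt{\Delta M}$.
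\end{enumerate}
\end{cor}

\begin{proof}
By symmetry assume $\Delta\le M$. Condition \eqref{eq:cond} implies $m\le\Delta$, so the field is large enough.

(a) Take $a=1$, $w=\lceil\Delta/2\rceil$, $b=\lfloor\sqrt{M/w}\rfloor$, and $m=1+\lfloor\lfloor\Delta/2\rfloor/B\rfloor$. Then \eqref{eq:cond} holds, $bw\ge\sqrt{\Delta M}/(2\sqrt2)$, and $m\ge\Delta/(2B)$. Since $B\le M$, \eqref{eq:achG} gives
\[
\frac{B\sqrt{\Delta M}}{G_B}\le2\sqrt2\Big(1+\frac BM\Big)+\frac{2B^2}{\sqrt{\Delta M}}\le4\sqrt2+2<8.
\]

(b) Fix $0<\epsilon\le1/6$ and suppose $\Delta\ge4/\epsilon^3$. Take
\begin{align*}
a&=\lceil1/\epsilon\rceil,& b&=\lfloor a\sqrt{M/\Delta}\rfloor,\\
w&=\lfloor(1-\epsilon)\Delta/a^2\rfloor,& m&=1+\lfloor\epsilon\Delta/(aB)\rfloor.
\end{align*}
Again \eqref{eq:cond} holds. From $1/\epsilon\le a\le2/\epsilon$ and $a^2\le\epsilon\Delta$, we get $w\ge(1-2\epsilon)\Delta/a^2$ and $b\ge(1-\epsilon)a\sqrt{M/\Delta}$. Thus $abw\ge(1-3\epsilon)\sqrt{\Delta M}$. Also $m\ge\epsilon^2\Delta/(2B)$. Hence
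\[
\frac{B\sqrt{\Delta M}}{G_B}\le\frac{1+B/M}{1-3\epsilon}+\frac{2B^2}{\epsilon^2\sqrt{\Delta M}}.
\]
The right side tends to $1/(1-3\epsilon)$, and $\epsilon$ can be taken arbitrarily small.
\end{proof}

\section{Converse}
We first treat finite fields by counting, which gives the order of the rate. We then obtain the leading constant over $\mathbb{R}$ and $\mathbb{C}$ by a geometric argument. In both cases the supports may depend on the demand.

\begin{thm}
\label{thm:finite}
Let $\F=\F_q$, $\Delta\le L$, $M\le K$, and $\xi=\log_q\big(\binom L\Delta\binom KM\big)$. For every $s\in[B]$,
\begin{equation}
R_B^*\ge\frac{LK}{B(sM+\Delta/s+\xi)}.
\label{eq:finite}
\end{equation}
If $q\ge\binom L\Delta\binom KM$, then $R_B^*\ge LK/(4\Gamma_B)$.
\end{thm}

\begin{proof}
Let $n=BR_B^*$. After padding, every demand has a scheme with exactly $n$ symbols and supports of sizes exactly $\Delta$ and $M$. There are $q^{n\xi}$ choices of supports. Let $\bA'$ consist of the columns of $\bA$ that belong to the first $s$ subpackets of each subfunction. Given the supports, there are at most $q^{nsM}$ choices of $\bA'$.

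Fix both choices. Let $n_\ell$ be the number of symbols that reach user $\ell$, and let $U'_\ell$ be the span of the corresponding rows of $\bA'$. By \eqref{eq:fact}, row $\ell$ of $\bD$ lies in the subspace
\[
\mathcal{D}_\ell=\{\mathbf{d}\in\F_q^K:\mathbf{d}\otimes\F_q^s\subseteq U'_\ell\}.
\]
Since $\mathcal{D}_\ell\otimes\F_q^s\subseteq U'_\ell$, we have $\dim\mathcal{D}_\ell\le n_\ell/s$. As $\sum_\ell n_\ell=n\Delta$, at most $q^{n\Delta/s}$ demands are consistent with the two choices. Hence $LK\le n(\xi+sM+\Delta/s)$, which is \eqref{eq:finite}.

For the last claim, we may assume $\Delta\ge M$ by transposition. Take $s=\min(B,\lceil\sqrt{\Delta/M}\rceil)$. Then $BsM\le2B\sqrt{\Delta M}$ and $B\Delta/s\le\Delta+B\sqrt{\Delta M}$, while $B\xi\le B$. The denominator in \eqref{eq:finite} is therefore at most $4\Gamma_B$.
\end{proof}

\begin{thm}
\label{thm:real}
Let $\F\in\{\mathbb{R},\mathbb{C}\}$. For all $K,L,M,\Delta$, and $B$,
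\begin{equation}
R_B^*\ge\frac{LK}{\Delta+M+B\sqrt{\Delta M}}.
\label{eq:real}
\end{equation}
Moreover, the demands that can be served at a smaller rate form a set of Lebesgue measure zero.
\end{thm}

The proof uses three lemmas. The first linearizes \eqref{eq:fact} and shows that all demands lie in the sum of two subspaces, one attached to the users and one to the subfunctions. At low rates the demands are nearly orthogonal to each of these subspaces. The second lemma shows that the two subspaces must then have many small angles between them. The third chooses coordinates in which these angles can be controlled.

We view an $LB\times KB$ matrix as an array of $B\times B$ blocks indexed by \emph{positions} $e=(\ell,k)$.

\begin{lem}
\label{lem:lin}
Suppose the demands that have an $n$-symbol scheme do not form a null set. Then there are spaces of row vectors $U_\ell\subseteq\F^{KB}$ and of column vectors $V_k\subseteq\F^{LB}$ with
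\begin{equation}
\sum_\ell\dim U_\ell\le n\Delta,\qquad\sum_k\dim V_k\le nM,
\label{eq:dims}
\end{equation}
and with the following property. For every $\mathbf{E}\in\F^{L\times K}$ we can write $\mathbf{E}\otimes\bI_B=\mathbf{X}+\mathbf{Y}$, where the rows in block row $\ell$ of $\mathbf{X}$ lie in $U_\ell$ and the columns in block column $k$ of $\mathbf{Y}$ lie in $V_k$.
\end{lem}

\begin{proof}
There are finitely many choices of supports. For each, the triples $(\bC,\bA,\bD)$ that satisfy \eqref{eq:fact} form a real algebraic set, and every such set is a finite union of smooth manifolds \cite{BCR}. So for one of these manifolds, the projection to $\bD$ has a non-null image. By Sard's theorem, its differential is onto at some point $(\bC,\bA,\bD)$. Differentiating \eqref{eq:fact} there gives, for every $\mathbf{E}$,
\[
\mathbf{E}\otimes\bI_B=\dot{\bC}\bA+\bC\dot{\bA},
\]
where $\dot{\bC}$ and $\dot{\bA}$ respect the same supports. Let $U_\ell$ be spanned by the rows $i$ of $\bA$ with $\ell\in\mathcal{S}_i$, and let $V_k$ be spanned by the columns $i$ of $\bC$ with $k\in\mathcal{M}_i$. Take $\mathbf{X}=\dot{\bC}\bA$ and $\mathbf{Y}=\bC\dot{\bA}$.
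\end{proof}

\begin{lem}
\label{lem:angle}
If $\cT\subseteq\cU+\cV$ are subspaces of a finite-dimensional inner product space, then
\[
\dim\cT\le\tr\big(\Pi_\cT(\Pi_\cU+\Pi_\cV)\big)+\sqrt{\dim\cT\cdot\tr(\Pi_\cU\Pi_\cV)}.
\]
\end{lem}

\begin{proof}
Let the columns of $\mathbf{O}_1$ and $\mathbf{O}_2$ be orthonormal bases of $\cU$ and $\cV$, and put $\mathbf{J}=\mathbf{O}_1^*\mathbf{O}_2$. The operator $\mathbf{S}=\Pi_\cU+\Pi_\cV=[\mathbf{O}_1\ \mathbf{O}_2][\mathbf{O}_1\ \mathbf{O}_2]^*$ has range $\cU+\cV$. Its nonzero eigenvalues $\lambda_i$ are those of the Gram matrix
\[
\begin{bmatrix}\bI&\mathbf{J}\\ \mathbf{J}^*&\bI\end{bmatrix}.
\]
The eigenvalues of this matrix below $1$ are the numbers $1-\sigma$, where $\sigma$ runs over the nonzero singular values of $\mathbf{J}$. Therefore
\[
\sum_{\lambda_i<1}(1-\lambda_i)^2\le\tr(\mathbf{J}\mathbf{J}^*)=\tr(\Pi_\cU\Pi_\cV).
\]
Let $\mathbf{z}_i$ be orthonormal eigenvectors for the $\lambda_i$, and let $\omega_i=\|\Pi_\cT\mathbf{z}_i\|^2\in[0,1]$. The $\mathbf{z}_i$ span $\cU+\cV\supseteq\cT$, so $\sum_i\omega_i^2\le\sum_i\omega_i=\dim\cT$. Now
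\[
\dim\cT-\tr(\Pi_\cT\mathbf{S})=\sum_i\omega_i(1-\lambda_i)\le\sum_{\lambda_i<1}\omega_i(1-\lambda_i),
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For a set $\cA$ of positions, let $U_\ell(\cA)$ be the projection of $U_\ell$ onto the blocks $k$ with $(\ell,k)\in\cA$. Define $V_k(\cA)$ in the same way. For $x\in\mathbb{R}^{\cA}$, multiply the block at each position $e$ by $\exp(x_e/2)$, and call the resulting spaces $U_\ell^x$ and $V_k^x$. For $e=(\ell,k)\in\cA$, let $\mathbf{P}_e$ and $\mathbf{Q}_e$ be the $B\times B$ diagonal blocks at $e$ of the orthogonal projectors onto $U_\ell^x$ and $V_k^x$. Put $u_e=\tr\mathbf{P}_e$ and $v_e=\tr\mathbf{Q}_e$. These numbers are nonnegative.

\begin{lem}
\label{lem:scale}
Assume \eqref{eq:dims} and let $\alpha,\beta>0$. There are a nonempty set $\cA$, a vector $x\in\mathbb{R}^\cA$, and a number $\kappa\le n(\alpha\Delta+\beta M)/(LK)$ such that $\alpha u_e+\beta v_e=\kappa$ for all $e\in\cA$.
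\end{lem}

\begin{proof}
Define
\[
\rho(\cA)=\alpha\sum_\ell\dim U_\ell(\cA)+\beta\sum_k\dim V_k(\cA).
\]
Let $\kappa$ be the minimum of $\rho(\cA)/|\cA|$ over nonempty sets, and let $\cA$ be an inclusion-minimal minimizer. Comparison with the set of all positions gives the bound on $\kappa$. By minimality, there is $\eta>0$ such that $\rho(\cA')-\kappa|\cA'|\ge\eta$ for all nonempty $\cA'\subsetneq\cA$.

Let $\mathbf{N}_\ell$ be a matrix whose rows are a basis of $U_\ell(\cA)$, and denote its column blocks by $\mathbf{N}_e$. Set
\[
\phi_\ell(x)=\log\det\sum_{e=(\ell,k)\in\cA}\exp(x_e)\,\mathbf{N}_e\mathbf{N}_e^*,
\]
where the sum is over $k$, and $\phi_\ell=0$ if $U_\ell(\cA)=0$. The formula for the derivative of a log-determinant gives $\partial\phi_\ell/\partial x_e=u_e$ for $e$ in row $\ell$. Define $\psi_k$ from $V_k(\cA)$ in the same way. The function
\[
\Phi(x)=\alpha\sum_\ell\phi_\ell(x)+\beta\sum_k\psi_k(x)-\kappa\sum_{e\in\cA}x_e
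\]
has partial derivatives $\alpha u_e+\beta v_e-\kappa$. It suffices to show that $\Phi$ attains its minimum.

Since $\rho(\cA)=\kappa|\cA|$, adding a constant to all the $x_e$ does not change $\Phi$. So we may assume $\min_ex_e=0$. For $0\le\tau<\max_ex_e$, the set $\cA_\tau=\{e:x_e>\tau\}$ is a nonempty proper subset of $\cA$. Choose a basis among the columns of $\mathbf{N}_\ell$ greedily, in decreasing order of $x_e$. For each $\tau$, it has exactly $\dim U_\ell(\cA_\tau)$ columns in the blocks of $\cA_\tau$.

All terms in the Cauchy--Binet expansion of the determinant are nonnegative. Keeping only the term of this basis gives
\[
\phi_\ell(x)\ge\int_0^{\max_ex_e}\dim U_\ell(\cA_\tau)\,d\tau-c_\ell,
\]
where $c_\ell$ is independent of $x$ because $\mathbf{N}_\ell$ has finitely many nonzero maximal minors. The same holds for $\psi_k$. Also, $\sum_ex_e$ is the integral of $|\cA_\tau|$. Hence $\Phi(x)\ge\eta\max_ex_e-c$ for a constant $c$, and the minimum is attained.
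\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Suppose that $n$ symbols suffice for a non-null set of demands. Take $U_\ell$ and $V_k$ from Lemma~\ref{lem:lin}, and apply Lemma~\ref{lem:scale} with
\[
\alpha=\frac1B+\frac12\sqrt{\frac M\Delta},\qquad
\beta=\frac1B+\frac12\sqrt{\frac\Delta M}.
\]
Consider the space of arrays $(\mathbf{Z}_e)_{e\in\cA}$ of $B\times B$ matrices, with the Frobenius inner product. We use three subspaces:
\begin{itemize}
\item $\cU$ consists of the arrays whose rows in block row $\ell$ lie in $U_\ell^x$, for all $\ell$;
\item $\cV$ consists of the arrays whose columns in block column $k$ lie in $V_k^x$, for all $k$;
\item $\cT$ consists of the arrays whose blocks are all multiples of $\bI_B$.
\end{itemize}
In the decomposition of Lemma~\ref{lem:lin}, delete the blocks outside $\cA$ and multiply block $e$ by $\exp(x_e/2)$. Since $\mathbf{E}$ is arbitrary, this shows $\cT\subseteq\cU+\cV$.

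The arrays with a single nonzero block $\bI_B/\sqrt B$ form an orthonormal basis of $\cT$. Thus $\dim\cT=|\cA|$ and
\begin{equation}
\tr\big(\Pi_\cT(\Pi_\cU+\Pi_\cV)\big)=\frac1B\sum_{e\in\cA}(u_e+v_e).
\end{equation}
The operator $\Pi_\cU$ couples only positions in the same row, and $\Pi_\cV$ couples only positions in the same column. Two distinct positions cannot share both. So $\tr(\Pi_\cU\Pi_\cV)$ is the sum over $e$ of the traces of the maps $\mathbf{Z}\mapsto\mathbf{Q}_e\mathbf{Z}\mathbf{P}_e$, that is,
\begin{equation}
\tr(\Pi_\cU\Pi_\cV)=\sum_{e\in\cA}u_ev_e.
\end{equation}

Let $\bar u$ and $\bar v$ be the averages of $u_e$ and $v_e$ over $\cA$. Because $\alpha u_e+\beta v_e$ is constant, $u_e$ and $v_e$ have nonpositive covariance. So the average of $u_ev_e$ is at most $\bar u\bar v$. Lemma~\ref{lem:angle} and the inequality of arithmetic and geometric means now give
\begin{align*}
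1&\le\frac{\bar u+\bar v}{B}+\sqrt{\bar u\bar v}\le\alpha\bar u+\beta\bar v=\kappa\\
&\le\frac{n(\alpha\Delta+\beta M)}{LK}=\frac nB\cdot\frac{\Gamma_B}{LK}.
\end{align*}
Hence $n/B\ge LK/\Gamma_B$, which proves both claims.
\end{proof}

\begin{rem}
Over $\mathbb{R}$, Theorem~\ref{thm:real} also covers differentiable nonlinear encoders and decoders when each output consists of $B$ real numbers and each symbol is one real number. By the chain rule, their Jacobians satisfy \eqref{eq:fact}. With $\Delta=L$, the theorem applies to the single-user problem of \cite{NPME}.
\end{rem}

We now compare the converse with the scheme.

\begin{thm}[Optimality]
\label{thm:opt}
Let $\F\in\{\mathbb{R},\mathbb{C}\}$, and put $B_0=\max(\sqrt{\Delta/M},\sqrt{M/\Delta})$.
\begin{enumerate}
\item[(a)] If $B\le(\Delta M)^{1/4}$, then $\Gamma_B/10<G_B\le\Gamma_B$.
\item[(b)] Along any sequence of triples $(M,\Delta,B)$ with $B/B_0\to\infty$ and $B/(\Delta M)^{1/4}\to0$,
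\[
G_B=(1+o(1))\,B\sqrt{\Delta M}.
\]
\item[(c)] Along any sequence with $B/B_0\to0$, we have $G_B=(1+o(1))\,G_1$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:real} gives $G_B\le\Gamma_B$ in all cases. Assume $\Delta\le M$, so that $M=B_0\sqrt{\Delta M}$.

(a) By \eqref{eq:triv}, $\Delta+M\le2G_B$. By Corollary~\ref{cor:ach}(a), $B\sqrt{\Delta M}<8G_B$.

(b) We have $\Gamma_B\le(B+2B_0)\sqrt{\Delta M}$, which gives the upper bound. The hypotheses imply $B_0=o((\Delta M)^{1/4})$, that is, $M=o(\Delta^3)$. Since $\Delta\le M$, it follows that $\Delta\to\infty$. Corollary~\ref{cor:ach}(b) then gives the lower bound.

(c) Here $B_0\to\infty$, so $\Delta=o(M)$. Also $B\sqrt{\Delta M}=o(M)$. Thus both $G_1$ and $G_B$ lie between $M$ and $\Gamma_B=(1+o(1))M$.
\end{proof}

\begin{rem}
For fixed $B$ and $\Delta=M\to\infty$, Corollary~\ref{cor:ach}(b) and Theorem~\ref{thm:real} give
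\[
B-o(1)\le G_B/M\le B+2
\]
over $\mathbb{R}$, whereas $G_1/M\to2$. So three subpackets already reduce the rate asymptotically by at least a third. The rate of the scheme does not depend on the field. By Theorem~\ref{thm:finite}, $R_B^*$ therefore lies between $LK/(4\Gamma_B)$ and $10LK/\Gamma_B$ over $\F_q$ as well, provided that $B\le(\Delta M)^{1/4}$, $K$ and $L$ are sufficiently large, and $q\ge\binom L\Delta\binom KM$.
\end{rem}

\begin{rem}
The restriction $B\le(\Delta M)^{1/4}$ comes from connectivity. For $\Delta=M$, the line symbols are cheap only if $m$ is at least of order $B$, and each main symbol must then reach on the order of $B^2$ additional users. The converse has no such restriction. Whether it remains tight up to $B\approx\sqrt{\Delta M}$, and whether fewer users suffice, are left open.
\end{rem}

\end{document}
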